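# Correlation susceptibility of white-noise-driven leaky integrate-and-fire neurons at all firing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation susceptibility $S$ measures how two uncoupled neurons convert weak input correlations into spike count correlations. For leaky integrate-and-fire (LIF) neurons driven by white noise, its dependence on firing rate has been described by asymptotics and numerics. We prove results that hold at every rate. Without a refractory period, $S$ increases strictly with the rate at each fixed coefficient of variation (CV). For any refractory period, we extend the known low-rate and high-rate formulas to two upper bounds that depend on the input only through rate and CV. The smaller bound determines $S$ to within the optimal factor $\tanh 1\approx0.76$. It is asymptotically exact at both ends of the rate axis, uniformly in the CV. We also bound the error of linear response at every positive input correlation, and show that at very weak noise a DC current can raise the rate while lowering $S$.

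---

Neurons that share input fire in a correlated way, and these correlations affect the accuracy of population codes [1]. For uncoupled cells, de la Rocha *et al.* [2] found that output correlation grows with firing rate. Shea-Brown, Josić, de la Rocha and Doiron [3] analyzed this effect in the LIF model, to first order in the input correlation. They obtained a Kramers formula at low rates and a second formula at high rates. Between these limits, they observed numerically that $S$ increases with rate and depends little on spiking variability.

Later studies broadened this picture. Vilela and Lindner proved that rate and CV determine the LIF input [4], and mapped $S$ numerically [5]. Correlation transfer has been computed for phase oscillators [6], threshold crossings of Gaussian processes [7] and recurrent networks [8]. Deniz and Rotter [9] treated strongly correlated LIF pairs by a numerically truncated eigenfunction expansion. To our knowledge, neither monotonicity nor a sharp two-sided estimate has been proved for the LIF model at all rates.

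In this letter we prove both, the first in the absence of a refractory period. As consequences, we find exactly when the low-rate law of [3] holds, locate the best-tuned rate for short refractory periods, and bound the error of the geometric mean rule for non-refractory cells of equal CV.

*Model.* – In units of the membrane time constant, the voltages obey

$$dV_i=(\mu_i-V_i)\,dt+\sigma_i\,dW_i,\qquad i=1,2,$$

with $\mu_i\in\mathbb R$ and $\sigma_i>0$. Here $W_i=\sqrt{1-c}\,\widetilde W_i+\sqrt c\,\widetilde W_0$, where the $\widetilde W_j$ are independent standard Brownian motions and $0<c\le1$. On reaching $V_T$, a cell spikes and is held at $V_R<V_T$ for a time $\tau_r\ge0$. Both cells are released from $V_R$ at time zero.

Let $N_i(t)$ be the spike counts. We measure output correlation over long windows, writing $\rho$ for any limit point of $\operatorname{Corr}(N_1(t),N_2(t))$ as $t\to\infty$.

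For one cell, $Y=\sqrt2(\mu-V)/\sigma$ satisfies $dY=-Y\,dt-\sqrt2\,dW$. Threshold and reset become

$$a=\sqrt2(\mu-V_T)/\sigma,\qquad b=\sqrt2(\mu-V_R)/\sigma,$$

and every pair $a<b$ corresponds to exactly one input. Define

$$Ig(y)=e^{y^2/2}\int_y^\infty e^{-z^2/2}g(z)\,dz,\qquad Dg=yg-g'.$$

These operators are mutually inverse on the functions used below, all of which are bounded at $+\infty$. Put

$$u=I1=\int_0^\infty e^{-yt-t^2/2}dt,\qquad p=-u',\qquad q=u'',\qquad w=2I(u^2).$$

The functions $u,p,q$ are positive and strictly decreasing, and

$$Du=1,\qquad Dp=u,\qquad Dq=2p,\qquad Dw=2u^2. \tag{1}$$

We use classical facts about the passage time $T$ from $b$ to $a$ [10]. It has a density and finite moments of all orders. For bounded continuous $g$ on $[a,\infty)$,

$$\mathbb E\int_0^Tg(Y_t)\,dt=\int_a^bIg\,dy. \tag{2}$$

The mean and variance of $T$ are

$$m=\int_a^bu\,dy,\qquad v=\int_a^bw\,dy.$$

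Thus the rate is $\nu=1/(m+\tau_r)$, and $CV^2=\nu^2v$. Subscripts $a,b$ will denote evaluation at the endpoints. With $P=u_a-u_b=\int_a^bp\,dy$, the susceptibility of [2,3] is

$$S=\frac{\sigma^2(\partial_\mu\nu)^2}{CV^2\,\nu}=\frac{2\nu P^2}{v}. \tag{3}$$

*Linear response and its error.* – The approximation $\rho\approx c\sqrt{S_1S_2}$ is derived in [3] by a formal expansion. We first give it an explicit remainder.

**Proposition 1.** *For all parameters and all $0<c\le1$,*

$$\left|\frac\rho c-\sqrt{S_1S_2}\right|\le\sqrt{\epsilon_1\epsilon_2},\qquad \epsilon_i=\min\left\{c(1-S_i),\ S_i^{\frac{1-c}{1+c}}-S_i\right\}.$$

*For identical cells, $cS\le\rho\le cS^{(1-c)/(1+c)}$.*

*Proof.* Let $\Theta(t)$ be the expected time to the next spike given the present state, a form of the mean-return-time phase [11]. It equals $\int_a^{Y_t}u\,dy$ outside refractory periods, and $m$ plus the remaining refractory time inside them. Let $Z=u(Y)$ outside refractory periods and $Z=0$ inside them, so that $0\le Z\le u_a$.

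Between spikes, Itô's formula and (1) give $d\Theta=-dt-\sqrt2Z\,dW$. At each spike, $\Theta$ jumps by $1/\nu$. Hence

$$N(t)=\nu\Big[t+\sqrt2\int_0^tZ\,dW+\Theta(t)-\Theta(0)\Big]. \tag{4}$$

The residual waiting time of a renewal process with finite third moment is bounded in $L^2$ [12], so $\Theta(t)$ is too. The key renewal theorem [12] and (2) give

$$\mathbb EZ(t)\to\nu P,\qquad \mathbb EZ(t)^2\to\nu v/2.$$

Set $\zeta_i=Z_i(t)/\|Z_i(t)\|_2$. Then $S_i(t):=(\mathbb E\zeta_i)^2\to S_i$. The $\Theta$ terms in (4) contribute $O(\sqrt t)$ to variances and covariances. By Itô's isometry, $\rho/c$ therefore lies between the lower and upper limits of $\mathbb E\zeta_1\zeta_2$.

Each $\zeta_i$ is a functional of $W_i$ alone. Let $\zeta_{i,n}$ be its Wiener chaos components, regarded as functionals on a common Wiener space. Mehler's formula and Nelson's hypercontractive inequality [13] state that

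$$\mathbb E\zeta_1\zeta_2=\sum_{n\ge0}c^n\langle\zeta_{1,n},\zeta_{2,n}\rangle,\qquad \sum_{n\ge0}c^n\|\zeta_{i,n}\|_2^2\le\|\zeta_i\|_{1+c}^2.$$

Since $\zeta_i\ge0$ and $\|\zeta_i\|_2=1$, Hölder's inequality bounds the last quantity by $S_i(t)^{(1-c)/(1+c)}$. This is the standard small-set expansion argument [14]. Also,

$$\sum_{n\ge1}c^n\|\zeta_{i,n}\|_2^2\le c\,(1-S_i(t)).$$

The $n=0$ term of Mehler's formula is $\sqrt{S_1(t)S_2(t)}$. Apply Cauchy–Schwarz to the remaining terms and let $t\to\infty$. For identical cells every term is nonnegative, which gives the lower bound. ∎

*Dependence on firing rate and variability.* – Introduce the functions

$$x=\frac pu,\qquad F=\frac wu,\qquad \eta=\frac wp,\qquad s=\frac{2x^2}{F},\qquad Q(y)=\int_y^\infty w.$$

L'Hôpital's rule gives

$$
\begin{aligned}
y\to+\infty:&\quad u\sim y^{-1},\quad p\sim y^{-2},\quad w\sim2y^{-3},\quad Q\sim y^{-2};\\
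y\to-\infty:&\quad u\sim\sqrt{2\pi}\,e^{y^2/2},\quad p\sim|y|u,\quad w\sim2u^2/|y|,\quad Q\sim u^2/y^2.
\end{aligned}\tag{5}
$$

Both $Q$ and, by Lemma 4 below, $F$ decrease from $\infty$ to $0$. We may therefore define two parameter-free functions on $(0,\infty)$ by

$$\Gamma(Q(y))=\frac{2u(y)^2}{Q(y)},\qquad \Sigma(F(y))=s(y).$$

By (5),

$$\Gamma(0^+)=2,\quad \Sigma(0^+)=1,\qquad \Gamma(t)\sim2\ln t,\quad\Sigma(t)\sim\frac{4\ln t}{t}\quad(t\to\infty). \tag{6}$$

Our two bounds are

$$A=\nu\,\Gamma(v),\qquad B=(1-\nu\tau_r)\,\Sigma(v/m),$$

where $m=\nu^{-1}-\tau_r$ and $v=CV^2/\nu^2$.

At $CV=1$ and low rates, $A\sim4\nu\ln(1/\nu)$, which is the leading order of the Kramers formula of [3]. Along a ray $\mu=\beta\sigma\ge0$, with $V_R=0$ and $\sigma\to\infty$, the factor $\Sigma(v/m)$ tends to $s(\sqrt2\beta)$. This is the constant $K_1(\beta)/K_2(\beta)$ of [3], so $B$ extends their high-rate formula.

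**Theorem 2.** *The pair $(\nu,CV)$ is a smooth global coordinate system for the inputs, with range $(0,1/\tau_r)\times(0,\infty)$, where $1/0=\infty$. Moreover:*

*(i) If $\tau_r=0$, then at each fixed CV the susceptibility increases from $0$ to $1$, and*

$$0<\frac{\partial\ln S}{\partial\ln\nu}\bigg|_{CV}<1\qquad\text{for all }\nu>0.$$

*(ii) For all $\mu$, all $\sigma>0$ and all $\tau_r\ge0$,*

$$\tanh(1)\min(A,B)\le A\tanh(B/A)<S<\min(A,B).$$

*The constant $\tanh1$ cannot be increased.*

*(iii) For each $\tau_r\ge0$, $S/\min(A,B)\to1$ uniformly in the CV, both as $\nu\to0$ and as $\nu\to1/\tau_r$. At all parameters, $S/B>1-m^2/12$.*

The proof rests on several concavity properties. All follow from one form of the monotone l'Hôpital rule [15].

**Lemma 3.** *Let $f,g$ be smooth and bounded at $+\infty$, with $Df,Dg>0$ and $Df/Dg$ strictly increasing. Then $f,g>0$, $f/g>Df/Dg$, and $(f/g)'>0$.*

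*Proof.* Since $f=IDf$ and $g=IDg$, both are positive, and $(f/g)(y)$ is a weighted average of $Df/Dg$ over $(y,\infty)$. Finally,

$$(f/g)'=(Dg/g)\,(f/g-Df/Dg).\qquad ∎$$

**Lemma 4.** *Put $k=-x'$ and $\lambda=-F'/u$.*

*(a) $k=1-x/u$, $0<k<\min(1,x^2)$ and $k'<0$. Also $\lambda>0$ and $\lambda'<0$.*

*(b) $s'>0$ and $1-k^2<s<1$.*

*(c) $x=\Psi(F)$, where $\Psi$ is strictly increasing and strictly concave, with $\Psi(0^+)=0$.*

*(d) As a function of $u$, $\eta$ is strictly increasing and strictly concave, and tends to $0$ with $u$.*

*(e) As a function of $u^2$, $u/x$ is concave.*

The statements about $k$ go back to Sampford [16], and the monotonicity of $F$ is used in [4].

*Proof.* We compute with (1) and the rule $D(fg)=g\,Df-fg'$. From $p=1-yu$ and $q=u-yp$,

$$u^2k=uq-p^2=u^2-p,\qquad u^2(x^2-k)=2p^2-uq.$$

Applying $D$ to these two functions gives $up$ and $pq$, so both functions are positive. Thus $k=1-x/u$ lies in $(0,\min(1,x^2))$, and $k'=(k-x^2)/u<0$.

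Now apply Lemma 3 to each row in turn.

| $f$ | $g$ | $Df$ | $Dg$ | $f/g$ |
|---|---|---|---|---|
| $2p^2/u$ | $w$ | $2u^2(1-k^2)$ | $2u^2$ | $s$ |
| $w$ | $u^3$ | $2u^2$ | $u^2(1+2p)$ | $2-\lambda$ |
| $u^2-p$ | $2u^3-w$ | $up$ | $4u^2p$ | $dx/dF$ |
| $2up-w$ | $p^3/u$ | $2p^2$ | $p^2(1+x^2+2k)$ | $d\eta/du$ |
| $q$ | $up$ | $2p$ | $p\,[p+(1-k)^{-1}]$ | $q/(up)$ |
| $2p^2-uq$ | $p^3$ | $pq$ | $pq\,(2p+up/q)$ | $2\,d(u/x)/d(u^2)$ |

In the first five rows, $Df/Dg$ strictly increases because $u,p,x,k$ strictly decrease. In the sixth it does so by the conclusion of the fifth. Hence every entry in the last column is positive, with positive derivative in $y$.

Row three also gives $u^3\lambda=2u^3-w>0$, which completes (a). Row one gives (b), since $s$ is an average of $1-k^2$. As $F$ and $u$ decrease with $y$, rows three, four and six give the concavity statements. The limits at zero follow from (5). ∎

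*Proof of Theorem 2.* The map $(a,b)\mapsto(m,v)$ has Jacobian $u_au_b(F_a-F_b)>0$. For fixed $m$, each $a$ determines one $b$, and along this curve

$$dv/da=-u_a(F_a-F_b)<0,\qquad F_b<v/m<F_a.$$

Both endpoints tend to $+\infty$ together, and to $-\infty$ together, so $v$ takes each positive value once. This proves the coordinate statement, whose uniqueness part is due to [4].

Using $u$ as the variable of integration, we also have

$$m=\int_{u_b}^{u_a}\frac{du}{x},\qquad v=\int_{u_b}^{u_a}\eta\,du,\qquad Q=\int_0^u\eta. \tag{7}$$

*Part (i).* Let $\alpha+\gamma F$ be the chord of $\Psi$ through $F_b$ and $F_a$. By Lemma 4(c), $\alpha,\gamma>0$. Since $p=\alpha u+\gamma w$ at both endpoints, every variation of $(a,b)$ satisfies

$$dP=\alpha\,dm+\gamma\,dv.$$

At fixed CV we have $v\propto m^2$ and $S\propto P^2/m^3$. Consequently

$$\frac{\partial\ln S}{\partial\ln\nu}\bigg|_{CV}=\frac{3P-2\alpha m-4\gamma v}{P}. \tag{8}$$

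By (7), $m>P/x_a$. By concavity of $\eta$, $v>P\eta_a/2$. Hence

$$\alpha m+2\gamma v>P(\alpha+\gamma F_a)/x_a=P,$$

so (8) is less than $1$.

For positivity, use $u\,dy=-dF/\lambda$ to write the numerator of (8) as

$$\int_{F_b}^{F_a}\frac{j(F)}{\lambda}\,dF,\qquad j(F)=3\Psi(F)-2\alpha-4\gamma F.$$

Lemma 4(b) says that $\Psi^2/F$ has negative derivative, that is, $\Psi>2F\Psi'$. Since $\gamma<\Psi'(F_b)$, it follows that

$$j(F_b)=\Psi(F_b)-2\gamma F_b>0.$$

Let $J(F)=\int_{F_b}^Fj$. The chord agrees with $\Psi$ at the endpoints, so

$$J(F_a)=3\int_{F_b}^{F_a}\Psi\,dF-2\big[F\Psi\big]_{F_b}^{F_a}=\int_{F_b}^{F_a}(\Psi-2F\Psi')\,dF>0.$$

The concave function $j$ starts positive and therefore changes sign at most once. Hence $J\ge0$ throughout the interval. By Lemma 4(a), $d\lambda/dF>0$, and integration by parts gives

$$\int_{F_b}^{F_a}\frac j\lambda\,dF=\frac{J(F_a)}{\lambda_a}+\int_{F_b}^{F_a}\frac{J}{\lambda^2}\frac{d\lambda}{dF}\,dF>0.$$

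The limits $0$ and $1$ follow from (6) and the bounds $B(1-m^2/12)<S<B$ proved next.

*Part (ii).* Write $\bar F=v/m$, and let $\hat u$ be the value of $u$ at which $Q=v$. By (3),

$$\frac SA=\Big(\frac P{\hat u}\Big)^2,\qquad \frac SB=\Big(\frac{P/m}{\Psi(\bar F)}\Big)^2. \tag{9}$$

Since $\eta$ increases with $u$, (7) gives $v>\int_0^P\eta\,du$, so $\hat u>P$. Under the probability measure $u\,dy/m$ on $[a,b]$, the means of $F$ and $\Psi(F)$ are $\bar F$ and $P/m$. Jensen's inequality gives $P/m<\Psi(\bar F)$. This proves both upper bounds.

For the lower bound, set $\ell=\frac12\ln(u_a/u_b)$. We claim that

$$S>A\tanh\ell,\qquad S>B\,\frac{\tanh\ell}{\ell}. \tag{10}$$

By Lemma 4(d), $\eta/u$ strictly decreases with $u$. Thus $Q$ is a strictly concave function of $u^2$ that vanishes at zero. In particular, $\Gamma$ is increasing. Such a function is also strictly subadditive, so $v=Q_a-Q_b$ implies $\hat u^2<u_a^2-u_b^2$. Therefore

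$$\frac SA>\frac{u_a-u_b}{u_a+u_b}=\tanh\ell.$$

For the second claim, regard $x$ and $\eta$ as functions of $u$, and put

$$\kappa=\sqrt{\ell\coth\ell}>1,\qquad u_*=\tfrac12(u_a+u_b),\qquad u_0=u_*/\kappa.$$

Then $P=2u_*\tanh\ell$. Under the probability measure $du/(2\ell u)$ on $[u_b,u_a]$, the mean of $u^2$ is $u_*P/(2\ell)=u_0^2$. Lemma 4(e) and Jensen's inequality give

$$m=\int_{u_b}^{u_a}\frac ux\,\frac{du}u\le\frac{2\ell u_0}{x(u_0)}=\frac{\kappa P}{x(u_0)}.$$

Since $x$ increases from $0$ to $\infty$ with $u$, there is a point $\tilde u\ge u_0$ with $x(\tilde u)=\kappa P/m$. Lemma 4(d) yields

$$v\le P\eta(u_*)<\kappa P\eta(u_0)\le\kappa P\eta(\tilde u).$$

Dividing by $m$ and using $F=x\eta$, we get $\bar F<F(\tilde u)$. Hence $\Psi(\bar F)<\kappa P/m$, and (9) gives $S/B>\kappa^{-2}$. This proves (10).

Use the first inequality of (10) if $\ell\ge B/A$, and the second otherwise. Since $\tanh t$ increases and $(\tanh t)/t$ decreases, either case gives $S>A\tanh(B/A)$. The same two facts give $A\tanh(B/A)\ge\tanh(1)\min(A,B)$.

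To prove sharpness, note that

$$2\ell=\int_a^bx\,dy=\int_a^b(1-k)u\,dy<m. \tag{11}$$

Fix $m$ and let $v\to0$. Then $a,b\to\infty$, so $2\ell\to m$. Also $\eta\sim2u$, so $v\sim u_a^2-u_b^2$. Thus

$$S\to2\nu\tanh(m/2),\qquad A\to2\nu,\qquad B\to\nu m.$$

This is the weak-noise oscillator limit (compare [6]). In it, $S$ and $A\tanh(B/A)$ coincide, and $m=2$ gives the constant $\tanh1$.

*Part (iii).* By (10) and (11),

$$\frac SB>\frac{\tanh(m/2)}{m/2}>1-\frac{m^2}{12},$$

which settles the limit $\nu\to1/\tau_r$.

Now take any sequence of inputs with $m\to\infty$. Passing to a subsequence, we may assume that $\ell\to\infty$ or that $\ell$ is bounded. In the first case, $S/A\to1$ by (10).

In the second case, (11) gives $1-k_a<2\ell/m\to0$, so $a\to-\infty$. Since $u_b=e^{-2\ell}u_a$, also $b\to-\infty$. By (5), $x\sim\sqrt{2\ln u}$ in this limit, and so $x_b/x_a\to1$. Both $P/m$ and $\Psi(\bar F)$ lie in $[x_b,x_a]$. Hence $S/B\to1$ by (9). ∎

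At low rates, the Kramers calculation of [3] concerns nearly Poisson firing, with $CV\to1$. Theorem 2 covers every way in which the rate can become small.

**Corollary 5.** *Fix $\tau_r\ge0$. As $\nu\to0$, uniformly in the CV,*

$$S\sim\begin{cases}\nu\,\Gamma(CV^2/\nu^2),&CV\le1,\\[2pt] 4\nu\,CV^{-2}\ln(CV^2/\nu),&CV\ge1.\end{cases}$$

*The rate-only law $S\sim4\nu\ln(1/\nu)$ holds along a sequence of inputs with $\nu\to0$ if and only if*

$$\limsup CV\le1\quad\text{and}\quad\ln CV/\ln\nu\to0.$$

*Proof.* By Theorem 2(iii), it suffices to compare $A$ and $B$ along sequences. Note that $\bar F\sim CV^2/\nu$. If $\bar F$ is bounded, then $CV\to0$ and $A\to0$, while $B$ stays bounded away from zero.

Otherwise we may assume that $L=\ln(CV^2/\nu)\to\infty$. Then (6) gives

$$A\sim4\nu(L-\ln CV),\qquad B\sim4\nu L/CV^2.$$

For $CV\le1$, the first expression is the smaller, because $CV^{-2}\ge1-2\ln CV$. For $CV\ge1$, the decrease of $(\ln t)/t$ on $[e,\infty)$ gives $L/CV^2\le\ln(1/\nu)\le L-\ln CV$. This proves the formula.

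By (6), its first branch is equivalent to $4\nu\ln(1/\nu)$ exactly when $\ln(CV/\nu)\sim\ln(1/\nu)$. Its second branch is so exactly when $CV\to1$. ∎

Thus the low-rate law of [3] extends to every fixed $CV\le1$. At fixed $CV>1$, it overestimates $S$ by the factor $CV^2$.

At high rates we obtain the first correction to perfect transfer. It locates the best-tuned rate whose existence was observed in [3].

**Corollary 6.** *(a) For identical cells with $\tau_r=0$, at all inputs and all $0<c\le1$,*

$$\frac\rho c\ge S>2\nu\tanh\frac1{\nu+\sqrt{\nu^2+CV^4}}.$$

*(b) Fix the CV. As $\nu\to\infty$ and $\nu\tau_r\to0$,*

$$1-S\sim\nu\tau_r+\frac{1+3CV^4}{12\nu^2}. \tag{12}$$

*For $\tau_r>0$, $S$ attains a maximum in $\nu$. As $\tau_r\to0$, every maximizing rate is asymptotic to*

$$\nu_*=\left(\frac{1+3CV^4}{6\tau_r}\right)^{1/3}.$$

*Proof.* (a) Lemma 4 gives $s>1-x^4=1-s^2F^2/4$, so $\Sigma(F)>2/(1+\sqrt{1+F^2})$. Also $\Gamma>2$. Since $A\tanh(B/A)$ increases in both arguments, the claim follows from Theorem 2(ii) and Proposition 1.

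(b) Here $m\sim1/\nu$ and $\bar F\sim CV^2/\nu$ tend to zero. Since $F_b<\bar F$, we have $b\to\infty$, and (11) gives $a/b\to1$. The table in Lemma 4 shows that

$$u^2k=I(up),\qquad w(1-s)=I(2u^2k^2),\qquad u^3\lambda=I(4u^2p).$$

As $y\to\infty$, these give $k\sim y^{-2}$, $1-s\sim F^2/4$ and $\lambda\sim2F$.

Repeated integration by parts gives asymptotic series in $1/y$ for $u,p,w$. By (1), their derivatives also have such series, so termwise differentiation is valid. From $x\sim1/y$ and $F\sim2/y^2$ we then obtain $\Psi''\sim-\Psi/(4F^2)$.

Under the measure $u\,dy/m$, the variable $F$ has density $1/(\lambda m)$. It is therefore asymptotically uniform on an interval of length $\sim2m\bar F$, with variance $\sim m^2\bar F^2/3$. Taylor's formula in (9) yields $1-S/B\sim m^2/12$. Combining this with $1-\Sigma(\bar F)\sim\bar F^2/4$ proves (12).

For $\tau_r>0$, a maximum exists because $B$ vanishes at both ends of the rate interval. Evaluating (12) at $\nu_*$ shows that the maximum tends to $1$ as $\tau_r\to0$. Since $S<B$, any maximizer has $\nu\tau_r\to0$ and $\bar F\to0$, hence $\nu\to\infty$. So (12) applies at every maximizer.

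With $t=\nu/\nu_*$, the right side of (12) is $\nu_*\tau_r\,(t+\frac12t^{-2})$. This expression diverges at $t=0$ and $t=\infty$, and has its only minimum at $t=1$. Hence $t\to1$ along maximizers. ∎

To summarize, rate and CV fix $S$ through two curves, $\Gamma$ and $\Sigma$, with an error below 24% that vanishes at extreme rates. Without refractoriness, a higher rate at the same CV always means a larger susceptibility.

*Heterogeneous pairs.* – By Proposition 1, $\rho$ differs from $c\sqrt{S_1S_2}$ by at most $c^2$. It was proposed in [3] that $\sqrt{S_1S_2}$ is close to the susceptibility at the geometric mean rate. Theorem 2 makes this quantitative.

**Corollary 7.** *Let $\tau_r=0$, and let two cells have the same CV and rate ratio $h=\nu_1/\nu_2>1$. Write $\bar S$ for the susceptibility at that CV and rate $\sqrt{\nu_1\nu_2}$. Then*

$$h^{-1/4}<\sqrt{S_1S_2}\,/\,\bar S<h^{1/4}.$$

*The exponent in the lower bound is optimal.*

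*Proof.* Integrating Theorem 2(i) gives $1<S_1/\bar S<h^{1/2}$ and $h^{-1/2}<S_2/\bar S<1$. For optimality, take $\nu_1=h^{1/2}$ and $\nu_2=h^{-1/2}$ with $h\to\infty$. Then $\bar S$ is constant, $S_1\to1$, and $S_2=h^{-1/2+o(1)}$ by Corollary 5. ∎

At low rates the CVs need not agree. If both are fixed in $(0,1]$ and both rates tend to zero, Corollary 5 gives

$$\sqrt{S_1S_2}\sim4\sqrt{\nu_1\nu_2\,\ln\nu_1\ln\nu_2}.$$

The geometric mean rule is then asymptotically exact precisely when $\ln\nu_1/\ln\nu_2\to1$.

A further prediction of [3] is that a DC current injected into one cell raises the correlation of the pair. Such a current changes the CV as well as the rate, and the prediction has exceptions.

**Proposition 8.** *Fix $\tau_r\ge0$. For all sufficiently small $\sigma$, $\partial_\mu S<0$ at $\mu=V_T$, although $\partial_\mu\nu>0$.*

*Proof.* Raising $\mu$ shifts $a$ and $b$ equally, and $\partial_\mu\nu=\sqrt2\nu^2P/\sigma>0$. From (3),

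$$\frac\sigma{\sqrt2}\,\partial_\mu\ln S=\nu P+\frac{w_a-w_b}{v}-\frac{2(p_a-p_b)}{P}.$$

At $\mu=V_T$ we have $a=0$. As $\sigma\to0$, $b\to\infty$ and $\nu\to0$, so the right side tends to $p_a(\eta_a/Q_a-2/u_a)$. This is negative, because Lemma 4(d) and (7) give $Q_a>u_a\eta_a/2$. ∎

By Proposition 1, a small fixed DC step applied to such a cell lowers $\rho$ once $c$ is small enough. The condition of fixed CV in Theorem 2(i) therefore cannot simply be dropped.

Several questions remain. Our monotonicity theorem concerns $S$, and we have not shown that $\rho$ increases with rate at every finite $c$. Nor have we shown that the best-tuned rate is unique. Finally, Lemma 4 uses the linear leak, so the quadratic model examined numerically in [3] needs a separate argument.

## References

[1] E. Zohary, M. N. Shadlen and W. T. Newsome, Nature **370**, 140 (1994).

[2] J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić and A. Reyes, Nature **448**, 802 (2007).

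[3] E. Shea-Brown, K. Josić, J. de la Rocha and B. Doiron, *Universal properties of correlation transfer in integrate-and-fire neurons*, arXiv:q-bio/0703037; see also Phys. Rev. Lett. **100**, 108102 (2008).

[4] R. D. Vilela and B. Lindner, J. Theor. Biol. **257**, 90 (2009); arXiv:0912.2366.

[5] R. D. Vilela and B. Lindner, Phys. Rev. E **80**, 031909 (2009); arXiv:0912.2336.

[6] A. K. Barreiro, E. Shea-Brown and E. L. Thilo, Phys. Rev. E **81**, 011916 (2010); arXiv:0907.3924.

[7] T. Tchumatchenko *et al.*, Phys. Rev. Lett. **104**, 058102 (2010); arXiv:0810.2901.

[8] A. K. Barreiro and C. Ly, PLoS Comput. Biol. **13**, e1005506 (2017).

[9] T. Deniz and S. Rotter, arXiv:1604.03619 (2016).

[10] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951); S. Karlin and H. M. Taylor, *A Second Course in Stochastic Processes* (Academic Press, 1981), Ch. 15.

[11] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013).

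[12] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, 2003), Chs. V–VI.

[13] E. Nelson, J. Funct. Anal. **12**, 211 (1973); S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997), Chs. 4–5.

[14] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Ch. 9.

[15] G. Anderson, M. Vamanamurthy and M. Vuorinen, Amer. Math. Monthly **113**, 805 (2006).

[16] M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).
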